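\documentclass[runningheads,11pt,a4paper,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\begin{document}
\mainmatter

\title{Differentially-Private Release of GWAS Data under Unknown Linkage Disequilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Private GWAS Release under Unknown Linkage}
\institute{}
\maketitle

\begin{abstract}
Tracing attacks imply that a differentially private release of the allele frequencies of $p$ independent SNPs needs about $\sqrt p/\epsilon$ participants. Real SNPs are linked, but the linkage pattern of a cohort is itself private. We determine the required sample size, up to logarithmic factors, in two standard models of linkage. If each haplotype is a mosaic of $s$ segments copied from $k$ unknown founders, then $\min\{\sqrt p,\,k+\sqrt{ks}\}/\epsilon$ haplotypes are necessary and sufficient for any fixed small error. This is fewer than the $k\sqrt s/\epsilon$ needed to learn a reference panel privately. If the genome consists of $R$ blocks with an unknown genealogy in each, then the optimal error with $n$ haplotypes is $R^{1/6}p^{1/3}/(n\epsilon)$. Our mechanisms for these tasks run in polynomial time and are private on every input. We also show how to release all multiple-SNP case-control tables of a fixed order, so that penalized logistic regression can be run on any small set of SNPs with no further privacy cost.
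\end{abstract}

\section{Introduction}

\subsection{Tracing attacks and linkage disequilibrium}

A genome-wide association study (GWAS) compares cases with controls at a large number $p$ of single nucleotide polymorphisms (SNPs). Homer et al.~\cite{homer} showed that the allele frequencies of a cohort can reveal whether a given person belongs to it. This attack is now well understood~\cite{sank,buv,dssuv}. Any differentially private release of all $p$ frequencies with small constant error needs of order $\sqrt p/\epsilon$ participants, and Gaussian noise attains this up to logarithmic factors.

That lower bound is proved for independent SNPs. Chromosomes are inherited in long segments, so nearby SNPs are strongly dependent. This dependence is called linkage disequilibrium. One expects the cost of privacy to be set by the amount of recombination, and not by how densely the genome is typed. This is indeed so when the ancestral haplotypes are public. For a population without an adequate public reference panel, however, these haplotypes are known only through the cohort, and using them can itself disclose membership. We ask how much of the benefit of linkage survives in that case.

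\subsection{Differentially private methods for GWAS and for structured data}

Most private GWAS methods avoid the $\sqrt p$ barrier by publishing little. Uhler et al.~\cite{uhler} and Johnson and Shmatikov~\cite{js} select a few SNPs. Yu et al.~\cite{yu} fit and tune an elastic-net logistic regression on the selected SNPs, with the broader aim of making more GWAS information releasable. Their test data come from HAP-SAMPLE~\cite{wright}, which builds genomes by recombining a small pool of haplotypes. Their mechanism does not use this structure, which is our starting point. Haplotype blocks~\cite{zhao} and hidden Markov models~\cite{hmm} have been used to reduce noise empirically. Another approach releases genome-wide statistics by randomizing phenotypes~\cite{gopher}.

When the set of possible records is small and public, private multiplicative weights~\cite{hr,hlm} exploits it. Unknown structure has mainly been studied for data near one point~\cite{friendly}, near one subspace~\cite{ss,tsfadia}, or drawn from an anisotropic Gaussian~\cite{dagan}. In the last setting, Gaucher et al.~\cite{gaucher} showed that dimension-free estimation is impossible without knowledge of the covariance. Recombining haplotypes can have full rank and no spectral gap. To our knowledge, no bound better than $\sqrt p$ was known for either of our models when the breakpoints are unknown.

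\begin{table}
\centering
\caption{Optimal value of $n\epsilon$ for releasing all allele frequencies with fixed small error, up to logarithmic factors. The last two entries of the right column are our main results.}
\label{tab:main}
\begin{tabular}{l|c|c}
Cohort & \ Structure public\ \ & \ Structure unknown\ \\ \hline
arbitrary & $\sqrt p$ & $\sqrt p$\\
mosaics of $k$ founders, $s$ segments each\ \ & $\sqrt s$ & \ $\min\{\sqrt p,\ k+\sqrt{ks}\}$\\
$R$ blocks, one genealogy per block & $\sqrt R$ & $R^{1/6}p^{1/3}$
\end{tabular}
\end{table}

In Section~\ref{sec:main}, we define the models and state the results in Table~\ref{tab:main}. In Section~\ref{sec:mech}, we describe the mechanisms and determine the cost of learning a reference panel. In Section~\ref{sec:multi}, we pass from single SNPs to multiple-SNP association and penalized logistic regression.

\section{Differentially-private allele frequencies}
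\label{sec:main}

A cohort is a matrix $X\in\{0,1\}^{n\times p}$ whose rows $x_i$ are phased haplotypes. Its allele frequencies are $f_j=\frac1n\sum_i x_{ij}$. We write $X\sim X'$ if the two matrices differ in one row. Diploid individuals are treated in Section~\ref{sec:multi}.

Throughout, $0<\epsilon\le1$, $0<\delta\le1/3$, $0<\alpha\le1/24$, $p\ge2$, $k\ge2$ and $1\le s,R\le p$. The letters $C$ and $c$ denote large and small positive absolute constants, which may change between uses. We put $L=\log(np/(\alpha\delta))$, and $\tO$ hides a fixed power of $L$.

\begin{definition}[privacy \cite{dr} and accuracy]
A mechanism $\mathcal K$ is $(\epsilon,\delta)$-differentially private if
$\Prob(\mathcal K(X)\in E)\le e^\epsilon\,\Prob(\mathcal K(X')\in E)+\delta$
for all $X\sim X'$ and all events $E$. It is $\alpha$-accurate on a class of cohorts if its output $\hat f$ satisfies $\E\max_j|\hat f_j-f_j|\le\alpha$ for every $X$ in the class.
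\end{definition}

We always clip $\hat f$ to $[0,1]^p$. Privacy must hold for all matrices, so a misspecified model can harm only the accuracy.

\begin{definition}[mosaic]
A cohort is a $(k,s)$-mosaic if there are $k$ strings in $\{0,1\}^p$, called founders, such that each row can be cut into at most $s$ intervals and agrees with some founder on each interval.
\end{definition}

This is the founder model of Ukkonen~\cite{ukkonen}, a combinatorial form of the copying models in \cite{ls,wright}. Each row has its own crossover points. Our mechanisms know $k$ and $s$, but neither the founders nor the crossovers. Up to $\mu$ mutations or typing errors per row are covered by replacing $(k,s)$ with $(k+2,s+2\mu)$, since the two constant strings can be added as founders.

\begin{theorem}
\label{thm:mosaic}
\begin{enumerate}
\item[(a)] There is a polynomial-time $(\epsilon,\delta)$-differentially private mechanism that is $\alpha$-accurate on $(k,s)$-mosaics whenever
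\[
n\ \ge\ C\left(\frac{k\,L^2}{\alpha\epsilon}+\frac{\sqrt{ks}\;L^{3/2}}{\alpha^2\epsilon}\right).
\]
\item[(b)] If $\delta\le c/n$, then every $(\epsilon,\delta)$-differentially private mechanism that is $\alpha$-accurate on $(k,s)$-mosaics has $n\ge c\min\{\sqrt p,\ k+\sqrt{ks}\}/\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
See \ref{pf:mosaic-up} and \ref{pf:mosaic-low}. \qed
\end{proof}

The Gaussian mechanism supplies the remaining upper bound $\tO(\sqrt p/(\alpha\epsilon))$. Thus, once $p\ge k^2+ks$, typing more SNPs costs only logarithmic factors. The second model puts no separate bound on the number of ancestral haplotypes.

\begin{definition}[genealogy]
A cohort is an $R$-genealogy if the SNPs can be cut into at most $R$ intervals, called blocks, such that no two SNPs in the same block show all four patterns $00$, $01$, $10$ and $11$.
\end{definition}

This is the four-gamete condition~\cite{hk}. It holds when each block descends along a tree and each site mutates at most once. Our mechanism knows $R$, but neither the blocks nor the trees.

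\begin{theorem}
\label{thm:tree}
\begin{enumerate}
\item[(a)] There is a polynomial-time $(\epsilon,\delta)$-differentially private mechanism that is $\alpha$-accurate on $R$-genealogies whenever $n\ge\tO\big(R^{1/6}p^{1/3}/(\alpha\epsilon)\big)$.
\item[(b)] If $\delta\le c/(n^2\log^3p)$, then every $(\epsilon,\delta)$-differentially private mechanism that is $\alpha$-accurate on $R$-genealogies has
\[
n\ \ge\ \frac{c\,R^{1/6}p^{1/3}}{\alpha\epsilon\,\log^{5/3}p}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See \ref{pf:tree-up} and \ref{pf:tree-low}. \qed
\end{proof}

For $R=1$, the exponent $1/3$ in the lower bound is that of the Boneh--Shaw fingerprinting code~\cite{bs}. For $R=p$, we recover the exponent of the Tardos code~\cite{tardos,buv}. For intermediate $R$, the attack first detects which haplotypes are present in each block, and then combines this weak evidence across blocks to trace a person. The hard genealogies have haplotypes missing at every scale, because a mechanism could otherwise work at a scale where nothing is missing.

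For comparison, the middle column of Table~\ref{tab:main} follows from known methods.

\begin{proposition}
\label{prop:public}
Fix $\alpha$. If the founders are public, then $n=\tO(\sqrt s/\epsilon)$ suffices for mosaics. If the blocks and their possible haplotypes are public, then $n=\tO(\sqrt R/\epsilon)$ suffices for genealogies. For $\delta\le c/n$, both bounds are optimal in the worst case up to logarithmic factors.
\end{proposition}
\begin{proof}
See \ref{pf:rest}. \qed
\end{proof}

\section{Mechanisms for linked SNPs}
\label{sec:mech}

Algorithm~\ref{alg:resample} proves Theorem~\ref{thm:mosaic}(a). It builds synthetic haplotypes by copying segments from the cohort, and it smoothly suppresses segments that few people carry. Positions left blank gain weight, so later rounds use shorter windows around them. Related ideas appear in private weighted sampling~\cite{cohen} and in boosting for queries~\cite{drv}.

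\begin{algorithm}[ht]
\caption{Private Segment Resampling}
\label{alg:resample}
\begin{algorithmic}[1]
\REQUIRE Cohort $X$ and parameters $k,s,\alpha,\epsilon,\delta$, with $n$ as in Theorem~\ref{thm:mosaic}(a).
\STATE Put $\gamma=\alpha/7$, $T=\lceil\gamma^{-2}\log 2p\rceil$, $W=2\lceil s/\gamma\rceil+1$ and $\Lambda=\log(5TWn/\delta)$.
\STATE Put $\theta=\gamma n/k$, $a=\Lambda/\theta$ and $\psi(m)=a^{-1}\log(1+e^{a(m-\theta)})$. Give each SNP weight $1$.
\FOR{$t=1,\dots,T$}
\STATE Using only the weights, cut the SNPs into at most $W$ intervals, called windows. Each window is a single SNP or has at most a fraction $\gamma/s$ of the total weight.
\STATE In each window $I$, let $m_w$ be the number of rows that read $w$ on $I$. Independently across windows, set $z^t_I=w$ with probability $(1-\gamma)\psi(m_w)/n$ for each $w$ with $m_w\ge1$. With the remaining probability, leave $z^t_I$ blank.
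\STATE Double the weight of each SNP that is blank in $z^t$.
\ENDFOR
\RETURN $\hat f_j=T^{-1}\#\{t: z^t_j=1\}$ for $j=1,\dots,p$.
\end{algorithmic}
\end{algorithm}

Replacing a row can change the log-probability of a draw by about $k/n$, but it moves only $1/n$ of the probability mass. The mean squared privacy loss of a draw is therefore about $k/n^2$ instead of $k^2/n^2$ (compare \cite{gi}). This is the source of the term $\sqrt{ks}$.

The other mechanisms use thresholded counts~\cite{korolova} with truncated Laplace noise~\cite{geng}. To \emph{calibrate for $J$ steps} means to set
\[
\epsilon_0=\frac{c\,\epsilon}{\sqrt{J\log(1/\delta)}},\qquad \delta_0=\frac{c\,\delta}{J},\qquad \tau=\frac{2\log(1/\delta_0)}{\epsilon_0}\ \ge 2 .
\]
To \emph{threshold} a count $m$ at a level $\theta\ge2\tau$, draw $Z$ with density proportional to $e^{-\epsilon_0|z|}$ on $[-\tau,\tau]$. Publish $\tilde m=m+Z$, together with the item counted, if and only if $\tilde m\ge\theta$. Published items have $m\ge\theta/2$, and unpublished items have $m<3\theta/2$. In particular, items with count zero need not be listed.

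Algorithm~\ref{alg:tag} proves Theorem~\ref{thm:tree}(a). It groups rows by a few random tag SNPs. This is bit-sampling hashing~\cite{im}; hashing was used for private clustering in \cite{ns}. In a window of $B$ SNPs inside one block, $K$ tags give $O(K)$ groups, each of Euclidean diameter about $\sqrt{B/K}$. The algorithm pays for the number of groups in the counts and for their diameter in a single Gaussian vector. The two costs balance at $K=B^{1/3}$.

\begin{algorithm}[ht]
\caption{Random Tagging}
\label{alg:tag}
\begin{algorithmic}[1]
\REQUIRE Cohort $X$ and parameters $R,\epsilon,\delta$.
\STATE Put $B=\lceil p/R\rceil$ and $K=\lceil B^{1/3}\rceil$. Calibrate for $J=R(1+2\lceil\log_2B\rceil)$ steps.
\STATE Put $r^2=(B/K)\log((n+1)^2/\delta_0)$, $\sigma=4r\sqrt{2\log(1.25/\delta_0)}/\epsilon_0$ and $\hat f=0$.
\STATE Cut the SNPs into at most $R$ windows of length at most $B$, and place them in a queue.
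\WHILE{the queue is nonempty and fewer than $J$ windows have been processed}
\STATE Remove a window $I$. Draw $K$ tags uniformly from $I$, with replacement. Group the rows by their pattern on the tags, and threshold each group size $m_g$ at $2\tau$.
\IF{at most $4K$ groups are published and their $\tilde m_g$ sum to at least $n-12K\tau$}
\STATE Set $n\hat f_I=\sum_{g\text{ published}}\tilde m_g\bar x_g+\mathcal N(0,\sigma^2\mathrm{Id})$, where $\bar x_g$ is the mean of group $g$ on $I$.
\ELSE
\STATE Add the two halves of $I$ to the queue.
\ENDIF
\ENDWHILE
\RETURN $\hat f$.
\end{algorithmic}
\end{algorithm}

\subsection{Comparison with learning a reference panel}

A natural alternative is to learn a reference panel privately and then treat it as public. The role of a panel is to replace each haplotype by a close one from a small public set.

\begin{definition}[imputation]
An $\alpha$-accurate imputation mechanism of complexity $\kappa$ outputs a map $\iota:\{0,1\}^p\to\{0,1\}^p$ that takes at most $e^\kappa$ values and satisfies
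$\E\max_j\frac1n\#\{i:\iota(x_i)_j\ne x_{ij}\}\le\alpha$.
\end{definition}

Algorithm~\ref{alg:panel} learns such a map for mosaics. Call an interval \emph{dyadic} if it arises from $\{1,\dots,p\}$ by repeated halving. There are at most $D=\lceil\log_2p\rceil+1$ levels of dyadic intervals. Each row keeps its own partition of the SNPs into dyadic \emph{pieces}, each either open or closed. We write $O_i$ for the union of the open pieces of row $i$.

\begin{algorithm}[ht]
\caption{Private Panel Construction}
\label{alg:panel}
\begin{algorithmic}[1]
\REQUIRE Cohort $X$ and parameters $k,s,\epsilon,\delta$.
\STATE Put $G=\lceil\log_2n\rceil+1$ and $M=1+16sD^2G$. Calibrate for $2MDG$ steps.
\STATE Put $H=n$ and $H_0=384kDG\tau$. Each row starts with one open piece.
\WHILE{$H\ge H_0$}
\STATE Put $S=\{1,\dots,p\}$.
\FOR{$D$ rounds}
\STATE Each row $i$ repeatedly halves any open piece $I$ with $|I|>1$ and $|I\cap S|>|O_i\cap S|/(16s)$.
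\STATE For each pair $(I,w)$, count the rows that have $I$ as an open piece and read $w$ on it. Threshold these counts at $H/(24kD)$. Close the pieces whose pair is published.
\STATE Let $\tilde\ell_j$ be $n$ minus the sum of all $\tilde m$ published so far for intervals containing $j$. Remove from $S$ every $j$ with $\tilde\ell_j\le3H/8$.
\ENDFOR
\STATE Halve $H$.
\ENDWHILE
\RETURN $\hat f_j=\frac1n\sum\tilde m\,w_j$, summed over the publications $(I,w,\tilde m)$ with $j\in I$. Also return the map $\iota$ that splits and closes the pieces of a string according to the public transcript and then zeroes its open pieces.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:panel}
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:panel} is $(\epsilon,\delta)$-differentially private. On $(k,s)$-mosaics with $n\ge\tO(k\sqrt s/(\alpha\epsilon))$, both $\hat f$ and $\iota$ are $\alpha$-accurate, and $\iota$ has complexity $\tO(s)$.
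\item[(b)] Let $\delta\le c/n$ and $p\ge Cs$. Every $(\epsilon,\delta)$-differentially private, $\alpha$-accurate imputation mechanism for $(k,s)$-mosaics with complexity at most $p/(32s)$ has $n\ge c\,k\sqrt s/\epsilon$.
\item[(c)] For $R$-genealogies with $n\ge\tO(R^{1/6}p^{1/3}/(\alpha^{3/2}\epsilon))$, there is a polynomial-time $(\epsilon,\delta)$-differentially private, $\alpha$-accurate imputation mechanism of complexity $O(R/\alpha)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See \ref{pf:panel}. \qed
\end{proof}

At fixed accuracy, learning a panel therefore takes about $\min\{\sqrt k,\sqrt s\}$ times as many haplotypes as Algorithm~\ref{alg:resample} needs. On the other hand, the error of Algorithm~\ref{alg:panel} decays like $1/n$. It falls below the sampling error $n^{-1/2}$ once $n\ge\tO(k^2s/\epsilon^2)$. For Algorithm~\ref{alg:tag} the corresponding size is $\tO(R^{1/3}p^{2/3}/\epsilon^2)$, and for the Gaussian mechanism it is $\tO(p/\epsilon^2)$.

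\section{Application to multiple-SNP association and penalized logistic regression}
\label{sec:multi}

Now let individual $i$ have two haplotypes $h_i,h_i'$, a genotype $h_i+h_i'\in\{0,1,2\}^p$ and a disease status $y_i\in\{-1,1\}$. Neighboring data sets differ in one individual. For a set $S$ of SNPs, let $P_S$ be the empirical joint distribution of the genotypes on $S$ and the disease status. We write $\mathrm{TV}$ for total variation distance.

\begin{theorem}
\label{thm:multi}
Fix $m$ and $\alpha$. In each of the following cases, there is an $(\epsilon,\delta)$-differentially private mechanism that outputs a distribution $\tilde P$ over records such that $\Delta=\max_{|S|\le m}\mathrm{TV}(\tilde P_S,P_S)$ satisfies $\E\Delta\le\alpha$:
\begin{enumerate}
\item[(a)] the $2n$ haplotypes form a $(k,s)$-mosaic and $n\ge\tO(k\sqrt s/\epsilon)$;
\item[(b)] the $2n$ haplotypes form an $R$-genealogy and $n\ge\tO(R^{1/6}p^{1/3}/\epsilon)$.
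\end{enumerate}
For $\delta$ as in Theorem~\ref{thm:tree}(b), the sample size in (b) is optimal up to logarithmic factors.
\end{theorem}
\begin{proof}
See \ref{pf:rest}. \qed
\end{proof}

The SNPs in $S$ may lie anywhere in the genome, and they need not have marginal effects. Let $\phi$ list any main effects and interactions of the genotypes $g_S$, and consider the logistic loss $l(\beta)=\log(1+\exp(-y\,\beta^T\phi(g_S)))$. Let $\Theta$ be a set of coefficient vectors on which $l\le h^*$, and let $\rho$ be any penalty, such as the elastic net.

\begin{corollary}
Simultaneously for all such $S$, $\phi$, $\Theta$ and $\rho$, any minimizer $\tilde\beta$ of $\E_{\tilde P_S}l+\rho$ over $\Theta$ satisfies
\[
\E_{P_S}l(\tilde\beta)+\rho(\tilde\beta)\ \le\ \inf_{\beta\in\Theta}\big\{\E_{P_S}l(\beta)+\rho(\beta)\big\}+2h^*\Delta .
\]
\end{corollary}
\begin{proof}
Since $0\le l\le h^*$, the two objectives differ by at most $h^*\Delta$ everywhere on $\Theta$. \qed
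\end{proof}

Screening, fitting and comparing penalties are thus all post-processing of one release, and no strong convexity is needed. A validation set can be released separately in the same way. When only one model is wanted, a targeted method such as that of \cite{yu} can use fewer participants.

\section{Conclusions}

Linkage disequilibrium lowers the cost of private genome-wide release even when the linkage pattern is unknown. With a bounded founder pool, the polynomial dependence on the number of SNPs disappears. With unrestricted local genealogies, it falls from $p^{1/2}$ to $R^{1/6}p^{1/3}$ and no further. In both models, the matching lower bounds show how much a public reference panel is worth.

The results assume phased haplotypes. We have not optimized the constants or logarithmic factors, and we make no claim about performance at current cohort sizes. The last step of Theorem~\ref{thm:multi} takes time exponential in the imputation complexity. For mosaics, we have not determined the optimal dependence on $k$ as $\alpha\to0$, or whether multiple-SNP tables need more participants than allele frequencies do.

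\appendix
\section{Proofs}

Call two laws $(\epsilon,\delta)$-\emph{close} if they satisfy the inequality in the definition of privacy in both directions. Besides basic composition, group privacy and the Laplace and exponential mechanisms~\cite{dr}, we use the following standard facts.

\begin{enumerate}
\item[(F1)] \emph{Advanced composition}~\cite{drv}. Fix $X\sim X'$ and calibrate for $J$ steps. If each of $J$ adaptive steps has $(3\epsilon_0,4\delta_0)$-close conditional laws under $X$ and $X'$, then the transcripts are $(\epsilon,\delta)$-close.
\item[(F2)] \emph{Additive noise}~\cite{geng,dr}. Thresholding two counts that differ by one gives $(\epsilon_0,\delta_0)$-close laws. So does adding $\mathcal N(0,\sigma^2\mathrm{Id})$ to two vectors at Euclidean distance at most $d$, when $\sigma\ge d\sqrt{2\log(1.25/\delta_0)}/\epsilon_0$.
\item[(F3)] \emph{Private multiplicative weights}~\cite{hr,hlm,dr}. Let $\mathcal U$ be a public finite set of records and $\mathcal Q$ a set of counting queries. An $(\epsilon,\delta)$-differentially private mechanism outputs a distribution on $\mathcal U$ that answers all queries within $\alpha$ with probability $1-\alpha$, provided that
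\[
n\ge C\sqrt{\log|\mathcal U|}\;\log(1/\delta)\,\log\big(|\mathcal Q|\log(2|\mathcal U|)/\alpha\big)/(\alpha^2\epsilon).
\]
\end{enumerate}

\subsection{Proof of Theorem \ref{thm:mosaic}(a)}
\label{pf:mosaic-up}

Algorithm~\ref{alg:resample} makes at most $J=TW=O(s\gamma^{-3}\log p)$ draws, and $\Lambda=O(L)$. The assumption on $n$ therefore gives
\begin{equation}
\label{eq:n}
n\ge\frac{2\Lambda^2k}{\gamma\epsilon}\qquad\text{and}\qquad n^2\ge\frac{32J\Lambda^2k}{\gamma\epsilon^2}.
\end{equation}
With $\lambda=2\Lambda/\epsilon\ge1$, the first inequality says that $\lambda a\le1$. In particular, $a\le1$.

We have $0\le\psi'\le1$ and $\psi(m)\ge m-\theta$. Also $\psi'\le a\psi$, because $x/(1+x)\le\log(1+x)$. Finally, $\psi(0)\le\gamma ne^{-\Lambda}$ and $\psi(1)\le e^{1-\Lambda}/a\le1$. Hence $\psi(m)\le m$ for $m\ge1$. The sampling probabilities are thus valid, and a blank has probability at least $\gamma$.

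To construct the windows, let $N=\lceil s/\gamma\rceil$. For each $l\le N$, make a one-SNP window at the first position where the cumulative normalized weight reaches $l/N$. The at most $N+1$ remaining intervals each have weight at most $1/N$.

\paragraph{Accuracy.}
Fix a round, condition on the past, and let $\omega$ be the normalized weights. Let $n_I$ count the rows with a crossover inside window $I$. Every other row reads one of at most $k$ founder words on $I$. Therefore $\sum_w\psi(m_w)\ge n-n_I-k\theta$, and $I$ is blank with probability at most $2\gamma+n_I/n$.

Each row has crossovers inside fewer than $s$ windows. These windows contain more than one SNP, so each has weight at most $\gamma/s$. Hence $\sum_I\omega(I)n_I\le\gamma n$, and the total weight grows in expectation by a factor of at most $1+3\gamma$. If $b_j$ is the number of rounds in which $j$ is blank, then $\E\sum_j2^{b_j}\le pe^{3\gamma T}$. Jensen's inequality gives $\E\max_jb_j\le6\gamma T$.

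Since $\psi(m)\le m$, the conditional probabilities of $z_j^t=1$ and $z_j^t=0$ are at most $f_j$ and $1-f_j$. Let $Q$ be the maximum of zero and the $2p$ quantities
\[
\#\{t:z^t_j=1\}-Tf_j,\qquad \#\{t:z^t_j=0\}-T(1-f_j).
\]
The Azuma--Hoeffding moment bound gives $\E Q\le\sqrt{T\log(2p+1)/2}\le\gamma T$. The numbers of ones, zeros and blanks at $j$ sum to $T$, so $T|\hat f_j-f_j|\le Q+b_j$. The expected maximal error is at most $7\gamma=\alpha$.

\paragraph{Privacy.}
Fix arbitrary $X\sim X'$. Modify each draw so that every word occurring on the window in $X$ or in $X'$ has probability $(1-\gamma)\psi(m_w)/n$, even when $m_w=0$. For either cohort this adds at most one word, and it takes mass at most $\gamma e^{-\Lambda}$ from the blank. The law of the transcript changes by at most $Je^{-\Lambda}$ in total variation, and blanks keep probability at least $\gamma/2$.

Given the same past, the two runs use the same windows. Let $P$ and $P'$ be the modified laws of one draw. At most one count falls by one, and at most one rises by one. Since $\psi'\le1$, we have $\sum|P-P'|\le2/n$. Since $\psi'\le a\psi$, the log-ratio of the probabilities of any word is at most $a$ in absolute value. For the blank it is at most $2/(\gamma n)\le a$. Thus $Y=\log(P/P')$ satisfies $|Y|\le a$, and
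\[
\E_PY\le\sum(P-P')Y\le\frac{2a}{n},\qquad
\E_PY^2\le a\,e^a\sum|P-P'|\le\frac{6a}{n}.
\]
The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\E_Pe^{\lambda Y}\le\exp(8\lambda^2a/n)$. By iterated conditioning, Markov's inequality and \eqref{eq:n}, the total privacy loss exceeds $\epsilon$ with probability at most
\[
\exp(8J\lambda^2a/n-\lambda\epsilon)\le e^{-\Lambda}.
\]
The modified transcripts are therefore $(\epsilon,e^{-\Lambda})$-close. For the original transcripts, the additive term is at most $(1+J+e^\epsilon J)e^{-\Lambda}\le\delta$. \qed

\subsection{Proof of Theorem \ref{thm:tree}(a)}
\label{pf:tree-up}

By the Sauer--Shelah lemma, any $K$ SNPs in one block show at most $K+1$ patterns. It therefore suffices to prove the following lemma.

\begin{lemma}
\label{lem:tag}
Algorithm~\ref{alg:tag} is $(\epsilon,\delta)$-differentially private. Suppose the columns can be cut into at most $R$ intervals such that, for every $K$, any $K$ columns in one interval show at most $4K$ patterns. Then $\E\max_j|\hat f_j-f_j|\le\tO(R^{1/6}p^{1/3}/(n\epsilon))$.
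\end{lemma}

\begin{proof}
Fix arbitrary $X\sim X'$ and a window $I$. Two rows that differ in more than $r^2$ positions of $I$ agree on all tags with probability at most $e^{-Kr^2/B}$. There are at most $n+1$ distinct rows in $X$ and $X'$ together. So, except with probability $\delta_0$ over the tags, any two of them with the same tag pattern are within Euclidean distance $r$ on $I$. Fix such tags.

At most two group sizes change, so the published lists are $(2\epsilon_0,2\delta_0)$-close. To bound a probability under $X$, we need only consider lists that can occur under $X$. Each group in such a list has $m_g\ge\tau\ge2$ and $\tilde m_g\le2m_g$, and it is nonempty under $X'$. Adding, removing or replacing one member moves its mean by at most $r/m_g$. With the list fixed, $\sum_g\tilde m_g\bar x_g$ therefore moves by at most $4r$. By (F2), the laws of the whole step are $(3\epsilon_0,4\delta_0)$-close. Privacy follows from (F1).

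A window inside one of the $R$ intervals has at most $4K$ groups. Each contributes at most $3\tau$ to $n-\sum\tilde m_g$, so the window is accepted. Hence fewer than $R$ windows are split in each of at most $\lceil\log_2B\rceil$ generations, and the queue empties within $J$ steps.

In any accepted window, the published counts have total error at most $4K\tau$. The unpublished groups then contain at most $16K\tau$ rows. Apart from the Gaussian noise, each coordinate of $n\hat f_I$ is thus within $20K\tau$ of the truth. We conclude that
\[
n\,\E\max_j|\hat f_j-f_j|\le20K\tau+\sigma\sqrt{2\log 2p}=\tO\big(B^{1/3}\sqrt R/\epsilon\big).
\]
Since $B\le2p/R$, the claim follows. \qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:mosaic}(b)}
\label{pf:mosaic-low}

All our lower bounds use the following experiment, with parameters $R,K\ge1$ and $0<\eta\le1$. Let $\Omega$ be a random variable, which we call the secret. For each block $b\le R$ and label $g\le K$, independently draw $U_{bg}$. It equals $1$ with probability $1-\eta$, and otherwise has the arcsine density $1/(\pi\sqrt{u(1-u)})$.

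In each block, row $i$ gets an independent uniform label $g_{ib}$ and a coin $\chi_{ib}\sim\mathrm{Bernoulli}(U_{b,g_{ib}})$. The coins are conditionally independent. The row $x_i$ is a function of $\Omega$, its own labels and coins, and independent randomness of its own.

Let $A$ be the output of an $(\epsilon,\delta)$-differentially private mechanism on $X$, and let $A^i$ be its output when row $i$ is replaced by zeros. A \emph{test} $\Phi_{bg}(\cdot)\in[-1,1]$ is a function of an output and of $\Omega$. Conditioning on $U_{bg}=u$ means running the experiment with that value fixed. The next lemma limits how many labels the output can reveal to be present. Its proof uses the score argument of \cite{tardos,dssuv}.

\begin{lemma}
\label{lem:vis}
If $\frac1R\sum_{b,g}\E\,\Phi_{bg}(A^i)^2\le\Gamma$ for every $i$, then
\[
\frac1R\sum_{b,g}\Big(\E\,\Phi_{bg}(A)-\E[\Phi_{bg}(A)\mid U_{bg}=0]\Big)\ \le\ \frac{2\pi n}{\eta}\left(\epsilon\sqrt{\frac{\Gamma}{RK}}+\delta\right).
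\]
\end{lemma}

\begin{proof}
The function $h(u)=\E[\Phi_{bg}(A)\mid U_{bg}=u]$ is a polynomial. For $0<u<1$,
\[
h'(u)=\E\Big[\Phi_{bg}(A)\sum_{i:\,g_{ib}=g}\frac{\chi_{ib}-u}{u(1-u)}\ \Big|\ U_{bg}=u\Big].
\]
With $q(u)=\Prob(U_{bg}>u)$, we also have $\E h(U_{bg})-h(0)=\int_0^1h'(u)q(u)\,du$. Define
\[
\xi_{ib}=\frac{\pi q(u)}{\eta}\cdot\frac{\chi_{ib}-u}{\sqrt{u(1-u)}}\quad\text{at }u=U_{b,g_{ib}},
\]
and put $\xi_{ib}=0$ if $u=1$. Integrating against the density $\eta/(\pi\sqrt{u(1-u)})$ shows that $R$ times the left side of the lemma equals $\sum_i\E T_i$, where $T_i=\sum_b\Phi_{b,g_{ib}}(A)\,\xi_{ib}$.

Define $T_i'$ in the same way with $A^i$ in place of $A$. Given $\Omega$, all $U_{bg}$, all labels and $A^i$, the variables $\xi_{i1},\dots,\xi_{iR}$ are independent and centered, with variance at most $\pi^2/\eta^2$. Moreover, $g_{ib}$ is independent of $(A^i,\Omega)$. Hence
\[
\E T_i'=0,\qquad \E (T_i')^2\le\frac{\pi^2}{\eta^2}\cdot\frac{R\Gamma}{K}.
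\]
Now condition on everything except the randomness of the mechanism. Then $T_i$ and $T_i'$ have $(\epsilon,\delta)$-close laws, and both are bounded in absolute value by $M_i=\sum_b|\xi_{ib}|$. Integrate the tails of their positive and negative parts, use $e^\epsilon-1\le2\epsilon$, and remove the conditioning. This gives
\[
\E T_i\le\E T_i'+2\epsilon\,\E|T_i'|+2\delta\,\E M_i .
\]
Since $\E M_i\le\pi R/\eta$, summing over $i$ proves the lemma. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:mosaic}(b)]
We first show that accuracy $1/12$ forces
\begin{equation}
\label{eq:ks}
n\epsilon\ge c\min\{\sqrt{ks},\sqrt p\}.
\end{equation}
Take $R=s$ blocks of $B=\lfloor p/s\rfloor$ SNPs, and set any remaining SNPs to zero. Put $K=\min\{k-1,B\}$ and $\eta=1$. For each SNP in a block, draw $v_j$ uniformly from $[0,1]$, and then draw independent founder alleles $F_{gj}\sim\mathrm{Bernoulli}(v_j)$ for $g\le K$. The secret is $(v,F)$. On block $b$, row $i$ copies founder $g_{ib}$ if $\chi_{ib}=1$ and is zero otherwise. With the zero string as one more founder, $X$ is a $(k,s)$-mosaic. Use the tests
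\[
\Phi_{bg}(\hat f)=\frac1B\sum_{j\in\text{block }b}\hat f_j\,(F_{gj}-v_j).
\]
If $U_{bg}=0$, then founder $g$ is unused on block $b$, so this test has mean zero.

Let $h(u)=\E[\hat f_j\mid v_j=u]$. Since $\E[f_j\mid v_j=u]=u/2$, accuracy gives $|h(u)-u/2|\le1/12$. Differentiating as in the lemma and integrating by parts,
\[
\E\Big[\hat f_j\sum_g(F_{gj}-v_j)\Big]=\int_0^1u(1-u)h'(u)\,du=\int_0^1(2u-1)h(u)\,du\ge\frac1{24}.
\]
So the left side of Lemma~\ref{lem:vis} is at least $1/24$.

Let $Z$ be the $K\times B$ matrix $(F_{gj}-v_j)$ of block $b$. For any output, $\sum_g\Phi_{bg}^2\le\norm{Z}_{\mathrm{op}}^2/B$. Given $v$, the entries of $Z$ are independent, centered and bounded by one. Hence $\E\norm{Z}_{\mathrm{op}}^2\le C(K+B)$ by \cite[Theorem 4.4.5]{vershynin}, and we may take $\Gamma=C$. As $n\delta\le c$, the lemma yields $n\epsilon\ge c\sqrt{sK}$, which is \eqref{eq:ks}.

Taking $k=2$ and $s=p$ recovers the classical bound: if $\delta\le c/n$, then
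\begin{equation}
\label{eq:free}
\text{accuracy $1/12$ on all $n\times p$ matrices forces } n\epsilon\ge c\sqrt p .
\end{equation}

It remains to show that $n\epsilon\ge c\min\{k,\sqrt p\}$. If $n\le k$, every cohort is a mosaic and \eqref{eq:free} applies. Otherwise let $m=\lfloor n/(k-1)\rfloor$. If $m\epsilon>1$, then $n\epsilon\ge k-1$. If $m\epsilon\le1$, take any matrix with $k-1$ rows, repeat each row $m$ times, and pad with zero rows. The result is a mosaic, and $m(k-1)\ge n/2$. Rescaling the output gives a $2\alpha$-accurate mechanism for arbitrary matrices with $k-1$ rows. By group privacy it is $(m\epsilon,3m\delta)$-differentially private. Then \eqref{eq:free} gives $n\epsilon\ge(k-1)m\epsilon\ge c\sqrt p$. \qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:tree}(b)}
\label{pf:tree-low}

We first take $\alpha=1/24$. Let $B=\lfloor p/R\rfloor$. If $B$ is below a large constant, apply \eqref{eq:free} to $R$ arbitrary columns followed by zero columns. Otherwise, let $d$ be the largest integer with $2^d(2+d/2)\le B$. Then $d$ is large, $d\le\log_2p$ and $2^d\ge cB/d$.

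\paragraph{The cohort.}
In each of $R$ blocks, assign SNPs to points of $[0,1]$ as follows. The points $0$ and $1$ get $2^d$ SNPs each. For $1\le\ell\le d$, each odd multiple of $2^{-\ell}$ gets $2^{d-\ell}$ SNPs. The assignment is uniformly random subject to these numbers, and unused SNPs are zero.

For each block $b$ and each dyadic interval $g\subseteq[0,1)$ of length $2^{-\ell}$, with $0\le\ell<d$, draw an independent $U_{bg}$ as above with $\eta=1/d$. In each block, row $i$ draws a uniform point $t_{ib}\in[0,1)$. For each of the $d$ intervals $g$ containing this point, it tosses a coin with bias $U_{bg}$. The row is \emph{active} in the block if all these coins equal $1$. Its allele at a SNP assigned to the point $a$ is $1$ exactly when it is active and $t_{ib}<a$.

The columns of a block are nested, so $X$ is an $R$-genealogy. A row is active with probability $(1-1/(2d))^d\ge1/2$.

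\paragraph{The tests.}
Let $F_b(a)$ be the mean of $\hat f_j$ over the SNPs of block $b$ assigned to $a$. For a dyadic interval $g=[a,a')$ of level $\ell\le d$, put
\[
\Delta_{bg}=F_b(a')-F_b(a),\qquad \sigma_\ell=\sqrt{2d\,2^{\ell-d}}.
\]
Call $g$ \emph{visible} in block $b$ if $\Delta_{bg}>\sigma_\ell$. No interval of level $d$ is visible, since $\sigma_d\ge1$. Let $V_\ell$ be the expected number of visible intervals of level $\ell$, averaged over the blocks.

The increment $\Delta_{bg}$ is the sum of the increments of the two halves of $g$. Starting from $[0,1)$, halve visible intervals until only invisible ones remain. Each remaining interval is $[0,1)$ itself or a half of a visible interval. By accuracy, the increment of $[0,1)$ has expectation at least $1/2-2\alpha\ge1/3$. Therefore
\begin{equation}
\label{eq:frontier}
\frac13\le\sigma_0+2\sum_{\ell=0}^{d-1}\sigma_{\ell+1}V_\ell .
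\end{equation}

\paragraph{Empty intervals are rarely visible.}
Suppose $U_{bg}=0$ for an interval $g=[a,a')$ of level $\ell$. Then no active row has its point in $g$, so the columns assigned to $a$ and $a'$ are identical. Condition on the whole construction except how these columns are divided between $a$ and $a'$. The cohort is then fixed, and the division is uniform and independent of $\hat f$.

The smaller part has $N\ge2^{d-\ell}$ columns. For $g$ to be visible, its mean must deviate from the mean of both parts together by more than $\sigma_\ell/2$, in a specified direction. By Hoeffding's inequality for sampling without replacement~\cite{hoeffding}, this has probability at most $\exp(-N\sigma_\ell^2/2)\le e^{-d}$.

\paragraph{Privacy limits the visible intervals.}
Fix $\ell<d$, and apply Lemma~\ref{lem:vis} with the $K=2^\ell$ intervals of level $\ell$ as labels. The secret consists of the SNP assignments and the variables $U$ of the other levels. The tests are the indicators of visibility. By privacy, we may take $\Gamma=eV_\ell+K\delta$. Writing $z=n\epsilon d/\sqrt R$, we obtain
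\[
V_\ell\le Ke^{-d}+Cz\sqrt{V_\ell/K}+Cnd\sqrt\delta .
\]
We solve this inequality for $V_\ell$ and use the trivial bound $V_\ell\le2^\ell$ to get
\[
V_\ell\le C\min\{2^\ell,\ z^22^{-\ell}\}+C\big((2/e)^d+nd\sqrt\delta\big).
\]
Splitting the sum at $2^\ell=z$ shows that $\sum_\ell2^{\ell/2}\min\{2^\ell,z^22^{-\ell}\}\le Cz^{3/2}$. Also, $\sum_\ell\sigma_\ell\le C\sqrt d$. Substituting into \eqref{eq:frontier},
\[
\frac13\le\sigma_0+C\sqrt{d\,2^{-d}}\;z^{3/2}+C\sqrt d\,(2/e)^d+Cn\,d^{3/2}\sqrt\delta .
\]
Because $d$ is large and $\delta\le c/(n^2\log^3p)$, the terms without $z$ sum to at most $1/6$. Hence $z\ge c(2^d/d)^{1/3}$, and $n\epsilon\ge c\sqrt R\,B^{1/3}/d^{5/3}$. This is the claim for $\alpha=1/24$.

\paragraph{Smaller error.}
The cohorts used above remain $R$-genealogies when zero rows are added. Padding and rescaling thus turn an $\alpha$-accurate mechanism for $n$ rows into one that is $1/24$-accurate on these cohorts with $n'=\lceil24\alpha n\rceil\le n$ rows. The bound just proved applies to $n'$.

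Finally, compare the zero matrix with a matrix that has a single $1$, in column $1$. Markov's inequality and privacy, applied to the event $\hat f_1>1/(2n)$, give $1-2\alpha n\le2e\alpha n+\delta$. So $\alpha n\ge c$ and $n'\le C\alpha n$. \qed

\subsection{Proof of Theorem \ref{thm:panel}}
\label{pf:panel}

\begin{proof}[of part (a)]
Call a pass through the outer loop a phase. There are at most $G$ phases and $DG$ rounds. In one round, the intervals that row $i$ halves at a given level are disjoint subsets of $O_i$. Each contains more than $|O_i\cap S|/(16s)$ points of $S$, so there are fewer than $16s$ of them. On any input, a row therefore has at most $M$ pieces.

The pieces of a row depend only on that row and the public transcript. Replacing a row thus changes at most $2M$ counts per round, each by one. Privacy follows from (F1) and (F2).

Let $\ell_j=\#\{i:j\in O_i\}$; this quantity never increases. We show by induction that $\max_j\ell_j\le H$ at the start of each phase and at termination. This holds initially. Each publication for an interval containing $j$ lowers $\ell_j$ by at least $H/(48kD)$. Hence there are at most $48kD$ such publications in each phase up to and including the current one, and
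\[
|\tilde\ell_j-\ell_j|\le48kDG\tau=H_0/8\le H/8 .
\]

Consider one round. After the halving step, each row has fewer than $s$ open pieces with a crossover inside. Each of these contains at most $|O_i\cap S|/(16s)$ points of $S$. Together, such pieces contribute at most $H|S|/16$ to $\sum_{j\in S}\ell_j$.

Every other open piece reads a founder word. A position lies in at most $D$ dyadic intervals, each with at most $k$ founder words, and an unpublished count is below $H/(16kD)$. So the pieces of this kind that stay open contribute at most $H/16$ to each $\ell_j$.

After the round, the average of $\ell_j$ over $S$ is therefore at most $H/8$. At least half of $S$ has $\ell_j\le H/4$ and is removed. Every removed position has $\ell_j\le H/2$. After $D$ rounds $S$ is empty, which completes the induction.

At termination, $\ell_j<H_0$ for all $j$. Thus $\iota$ errs on fewer than $H_0$ rows at each SNP, and $n|\hat f_j-f_j|\le9H_0/8$. Since $\tau=\tO(\sqrt s/\epsilon)$, we have $H_0=\tO(k\sqrt s/\epsilon)$. A value of $\iota$ is determined by at most $M$ of the at most $nMDG$ published pairs. Its complexity is at most $M\log(1+nMDG)=\tO(s)$. \qed
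\end{proof}

\begin{proof}[of part (b)]
Use the cohort of \ref{pf:mosaic-low} with $K=k-1$ and with independent fair bits as founder alleles. Let $\Phi_{bg}$ indicate that some value of $\iota$ is within Hamming distance $B/4$ of founder $g$ on block $b$. The map has at most $e^{B/16}$ values. If $U_{bg}=0$, this part of the founder is independent of the map. The test then has mean at most $e^{B/16}e^{-B/8}\le1/100$, since $p\ge Cs$.

If $\chi_{ib}=1$ and $\Phi_{b,g_{ib}}(A)=0$, then $\iota(x_i)$ has more than $B/4$ errors in block $b$. The expected total number of errors is at most $\alpha np\le2\alpha nsB$. So the average of $\E\Phi_{b,g_{ib}}(A)$ over $i$ and $b$ is at least $1/2-8\alpha\ge1/6$. Passing from $A$ to $A^i$ and back, privacy gives
\[
\E\Phi_{b,g_{ib}}(A)\le\frac eK\sum_g\E\Phi_{bg}(A^i)+\delta\le\frac{e^2}{K}\sum_g\E\Phi_{bg}(A)+4\delta .
\]
Hence the left side of Lemma~\ref{lem:vis} is at least $K/50-K/100$. With $\Gamma=K$, the lemma gives $K/100\le2\pi n(\epsilon/\sqrt s+\delta)$. The claim follows because $n\delta\le c$. \qed
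\end{proof}

\begin{lemma}
\label{lem:pack}
In a block of a genealogy, any set of columns with pairwise Hamming distances at least $\alpha n/2$ has at most $N=\lceil30/\alpha\rceil$ members.
\end{lemma}

\begin{proof}
Complement columns as needed to make the first row zero. By the four-gamete condition, the supports of any two columns are then nested or disjoint. We can therefore order the rows so that every support is an interval $[a,b)$ with $0\le a\le b\le n$.

Divide $[0,n]$ into at most $5/\alpha$ half-open cells of width $\alpha n/4$, and record the cells $(u,v)$ of the two endpoints of each support. No two recorded pairs satisfy $u<u'<v<v'$. They thus form an outerplanar graph with loops, and there are at most $15/\alpha$ of them. Two columns with the same pair, both complemented or both not, are at distance less than $\alpha n/2$. \qed
\end{proof}

\begin{proof}[of part (c)]
We first select tag SNPs. The \emph{neighbors} of a position $j$ are the $N$ nearest tags at or before $j$ and the $N$ nearest tags after $j$, as far as these exist. The score of $j$ is the smallest Hamming distance from column $j$ to a neighbor, or $n$ if there is none. Scores have sensitivity one.

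Repeat the following at most $NR+1$ times. Choose a position of high score by the exponential mechanism, and measure its score with Laplace noise. Make it a tag if the result is at least $3\alpha n/4$, and stop otherwise. By (F1), when $n\ge\tO(\sqrt{NR}/(\alpha\epsilon))$ this can be done with half the privacy budget, so that with probability $1-\alpha$ all selection and measurement errors are at most $\alpha n/8$. Assume this event.

If a block has at most $N$ tags, they are all neighbors of each of its positions. A new tag is then at distance at least $\alpha n/2$ from the earlier tags of its block. By Lemma~\ref{lem:pack} and induction, no block ever has more than $N$ tags. The procedure therefore stops with at most $NR$ tags, and all scores are then at most $\alpha n$.

For each tag $t$, the positions that have $t$ as a neighbor form an interval $I_t$. Each position lies in at most $2N$ of these intervals. Form a new matrix by listing, for each $t$ in turn, the columns $(x_{ij}\oplus x_{it})_{i\le n}$ with $j\in I_t$. Its column sums are the distances from the SNPs to their neighbors, and its $i$th row depends only on $x_i$.

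The new matrix has at most $2Np$ columns. Cutting at the ends of the $I_t$ and at the original block boundaries gives at most $3NR$ intervals. Within each, any $K$ columns show at most $2(K+1)\le4K$ patterns. By Lemma~\ref{lem:tag}, the other half of the budget gives all these distances with expected maximal error $\tO(\sqrt N\,R^{1/6}p^{1/3}/\epsilon)\le\alpha n$.

Let $t(j)$ be the neighbor of $j$ with the smallest estimated distance, and set $\iota(x)_j=x_{t(j)}$. If there are no tags, set $\iota=0$. This map has at most $2^{NR+1}$ values. Including the failure event, its expected maximal error fraction is at most $4\alpha$. Replacing $\alpha$ by $\alpha/4$ completes the proof. \qed
\end{proof}

\subsection{Proofs of Theorem \ref{thm:multi} and Proposition \ref{prop:public}}
\label{pf:rest}

\begin{proof}[of Theorem \ref{thm:multi}]
Apply Theorem~\ref{thm:panel}(a) or (c) to the $2n$ haplotypes, with privacy parameters $(\epsilon/4,\delta/8)$ and accuracy $\alpha/(4m)$. By group privacy, this is $(\epsilon/2,\delta/2)$-differentially private for individuals. Replace each record by $(\iota(h_i),\iota(h_i'),y_i)$. A record moves in the table of $S$ only if one of its $2|S|$ alleles on $S$ changes. The expected maximum over $S$ of the resulting total variation distance is thus at most $\alpha/2$.

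The new records lie in a public set of size at most $2e^{2\kappa}$, where $\kappa=\tO(s)$ or $\kappa=O(R)$. Apply (F3) with the remaining budget to all cells of all tables on at most $m$ SNPs, with accuracy $\alpha/(4\cdot3^m)$. This needs $n\ge\tO(\sqrt\kappa/\epsilon)$, which holds in both cases. It adds at most $\alpha/2$ to the expected maximal distance.

For optimality, take $h_i'=h_i$ and a constant disease status. The one-SNP tables then give $\alpha$-accurate allele frequencies, and Theorem~\ref{thm:tree}(b) applies. \qed
\end{proof}

\begin{proof}[of Proposition \ref{prop:public}]
Given the founders, there are at most $(kp)^s$ possible rows. Given the blocks and the at most $p+1$ haplotypes of each, there are at most $(p+1)^R$. The upper bounds follow from (F3).

For the lower bounds, take an arbitrary matrix with $s$ columns, or with $R$ columns, and repeat its last column until there are $p$. In the first case the result is a $(2,s)$-mosaic of the two constant strings. In the second it is an $R$-genealogy with fixed blocks and constant haplotypes on each block. Now apply \eqref{eq:free}. \qed
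\end{proof}

\end{document}
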